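# A Balance Condition for Fast Convergence of Aspiration Dynamics to the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aspiration dynamics, agents meet at random, match when their aspirations leave a surplus, and divide that surplus. Unmatched agents lower their aspirations in steps of size $\epsilon$. Several such dynamics are known to reach the core with probability one. We show that their speed is governed by a *balance condition*: each agent's expected share of a surplus should be proportional to the rate at which it concedes. In one-to-one markets with a nonempty core, balanced dynamics bring the time-averaged core error below a given tolerance in polynomial time, for a suitable $\epsilon$. As $\epsilon\to0$, from any unblocked start, they follow a deterministic tâtonnement. If the core is strict with gap $\gamma$, they reach an exact core solution in expected time polynomial in the market size, the inverse rates, and $1/\gamma$. These results extend to larger coalitions under a second-moment bound on the shares. The two time bounds also extend to bipartite $B$-matchings, using a small switching margin and one extra number per edge. Conversely, every unbalanced two-sided rule has a fixed assignment market and initial state from which it stays far from the core for time $e^{\Omega(1/\epsilon)}$. The same lower bound holds for the $B$-Matching Proposals algorithm of Hamed and Shamma.

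## I. INTRODUCTION

Many multi-agent systems must decide who works with whom, and for what payment, without a coordinator. Labor markets, task assignment, and spectrum sharing are examples. The standard target is the core [1], the set of allocations that no group can improve on by itself. A long-standing question is whether agents who know almost nothing about the market can find it.

Aspiration dynamics give a partial answer. Each agent remembers the payoff it currently asks for, raises it when a better match appears, and lowers it while unmatched. Convergence with probability one is proved for one-to-one markets in [2], [3] and for coalitional games in [4]. Hamed and Shamma [5] treat $B$-matchings, where agents hold several matches at once. Such proofs exhibit one favorable sequence of events and wait for it to occur. They leave open whether the dynamics are actually drawn toward the core.

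We answer this question for a broad class of these dynamics. Let $c_g$ be the rate at which agent $g$ concedes while unmatched. We call the dynamics *balanced* if the expected shares of the surplus in every new match are proportional to the members' rates $c_g$.

1. Balanced dynamics find approximate core allocations in polynomial time, on time average, whenever the linear relaxation of the market has an integral optimum (Theorem 1).
2. With unit capacities and an unblocked start, they track a deterministic price flow that does not depend on the meeting rates (Theorem 2).
3. If the core is strict, they reach an exact core solution in expected time polynomial in the market size and the inverse gap (Theorem 3). This gives smoothed polynomial time for bipartite $B$-matchings.
4. If a two-sided rule is unbalanced by any amount, and both sides get a positive expected share, there is a market in which prices move away from the core and stay away for exponential time (Theorem 4).

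The time bounds in items 1 and 3 use an inverse-polynomial step size and depend polynomially on the inverse rates. Items 1–3 need a second-moment bound for coalitions of three or more agents, and capacities above one need a small switching margin. For two-sided rules, the results combine into an exact characterization (Theorem 5).

Earlier polynomial bounds rely on additional structure. Auctions let only one side bid [6]. The author in [7] uses a market-wide random variable that makes one side's prices stickier. The mechanism in [8] lets only unmatched agents act and restricts their bids. The authors in [9] show that dynamics based only on current payoffs can take exponential time, and that a reservation-value dynamic is polynomial in homogeneous markets. The dynamics in [10], [11] exchange messages on every edge, and we borrow their use of an optimality gap and of perturbed weights. In our setting, weights are heterogeneous, there is no common signal, and matched agents keep searching.

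Our upper bounds use the classical fact that projecting onto a violated constraint, or reflecting across it, does not increase the distance to a feasible point [12]. Such steps are combined with subgradient steps in [13], and projections are used for bargaining in [14]. Our observation is that, under balance, ordinary rematching acts as such a step in expectation, while the unmatched agents supply the subgradient. The condition is similar in spirit to Hosios's efficiency condition in search theory [15], which concerns a different model.

Section II sets up the market and Section III defines the dynamics. Sections IV and V analyze the balanced and unbalanced cases. Section VI applies both to bipartite $B$-matchings, and Section VII concludes.

## II. PRELIMINARIES

### A. Definitions

As in [5], an agent of capacity $B(g)\ge1$ is represented by $B(g)$ copies. We use the following notation.

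| Symbol | Meaning |
|---|---|
| $G$ | finite set of agents |
| $E$ | set of contracts, each a nonempty subset of $G$ |
| $W(e)\in(0,1]$ | weight of contract $e$ |
| $r$ | largest size of a contract |
| $N=\sum_g B(g)$ | number of copies |
| $g(i)$ | owner of copy $i$ |
| $x(K)=\sum_{g\in K}x_g$ | sum of a vector over $K\subseteq G$ |
| $P=\{y\in\mathbb R_{\ge0}^G: y(e)\ge W(e)\ \forall e\in E\}$ | unblocked price vectors |
| $Y(y)=\sum_g B(g)y_g$ | total price |

**Definition 1.** A **$B$-matching** is a set $M\subseteq E$ in which each agent $g$ has degree $\deg_M(g)\le B(g)$. Let $\mathrm{val}(K)$ be the largest weight of a $B$-matching whose contracts lie inside $K$, and let $\mathrm{OPT}=\mathrm{val}(G)$. The **core error** of an allocation $x$ is
$$\mathrm{err}(x)=\max\Big\{x(G)-\mathrm{OPT},\ \max_{K\subseteq G}\big(\mathrm{val}(K)-x(K)\big)\Big\}.$$
The **core** is the set of allocations with error zero.

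**Definition 2.** The market is **integral** if $\min_{y\in P}Y(y)=\mathrm{OPT}$. It has a **$\gamma$-strict core**, for $\gamma\in(0,1]$, if there are a $B$-matching $M^*$ and a vector $y\in P$ such that

- $y(e)=W(e)$ for $e\in M^*$,
- $y(e)\ge W(e)+\gamma$ for $e\notin M^*$, and
- $y_g=0$ whenever $\deg_{M^*}(g)<B(g)$.

For $B\equiv1$, this is coalition formation with transferable utility, and the market is integral exactly when its core is nonempty. An *assignment market* is a bipartite graph with $B\equiv1$.

To treat a bipartite $B$-matching problem, we add a third member to each edge whose endpoints both have capacity above one. This **account** has capacity one, belongs to no other contract, and is a number stored by one endpoint. Its price is the dual variable of the constraint that the edge is used at most once. The resulting market is integral by total unimodularity [16]. Paying each account's allocation to an endpoint gives an allocation of the original problem with no larger core error.

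**Definition 3.** A **feasible state** consists of a $B$-matching $M$ and an aspiration $a_i\in[0,1]$ for each copy. Each $e\in M$ occupies one copy of each member, no copy is occupied twice, and the aspirations of the copies occupied by $e$ sum to $W(e)$. Unoccupied copies are **free**. The allocation of the state is $x_g=\sum_{i:g(i)=g}a_i$, and its total is $A=x(G)$.

**Definition 4.** Fix a switching margin $\kappa\ge0$. Each agent **offers** its free copy of lowest aspiration. If it has no free copy, or if one of its copies is lower than that one by more than $\kappa$, it offers its lowest copy instead. Let $b_g$ be the aspiration of the offered copy. The **surplus** of $e\notin M$ is $s_e=(W(e)-b(e))^+$, and $s_e=0$ for $e\in M$. A contract **blocks** if $s_e>0$. We write $S=\sum_e s_e$.

By construction,
$$a_i\ge b_{g(i)}\ \text{ for free } i,\qquad a_i\ge b_{g(i)}-\kappa\ \text{ for all } i. \tag{1}$$
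The offer rule of [5] corresponds to $\kappa=\infty$. When $B\equiv1$, the margin has no effect and may be chosen freely in the analysis.

**Definition 5.** A **copies-core solution** is a feasible state in which $S=0$ and all free copies have aspiration zero.

**Proposition 1.** *In every feasible state, $\mathrm{err}(x)\le A-\mathrm{OPT}+2S+2\kappa N$. The allocation of a copies-core solution is in the core.*

*Proof.* We follow the counting argument of [5, Proposition 1]. Take an optimal $B$-matching inside $K$. Give each of its contracts that lies in $M$ the copies it occupies, and give the other contracts distinct remaining copies of their members. By (1),
$$x(K)\ge \mathrm{val}(K)-S-\kappa N.$$
Hence $\mathrm{err}(x)\le\max\{A-\mathrm{OPT},\,S+\kappa N\}$. The case $K=G$ gives $A-\mathrm{OPT}+S+\kappa N\ge0$, and the bound follows.

In a copies-core solution, every agent offers a lowest copy, so we may take $\kappa=0$. Also $S=0$ and $A=W(M)\le\mathrm{OPT}$. ∎

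### B. Generators

Our processes are Markov jump processes with bounded rates. We write $\mathcal Lf$ for the expected rate of change of a bounded function $f$ of the state, and we integrate it by Dynkin's formula.

We also use occupation times. Let $\Gamma$ be the expected time spent in a set $D'$ before hitting a set $D$, as a function of the initial state. If $\Gamma$ is bounded, conditioning on the first jump gives
$$\Gamma=0\ \text{ on } D,\qquad \mathcal L\Gamma=-\mathbf 1_{D'}\ \text{ off } D. \tag{2}$$

## III. ASPIRATION DYNAMICS

The dynamics start from any feasible state and are driven by independent Poisson clocks.

1. **Concession.** Each copy of $g$ has a clock of rate $c_g$. When it rings and the copy is free, its aspiration $a_i$ becomes $(a_i-\epsilon)^+$.
2. **Meeting.** Each contract $e$ has a clock of rate $\lambda_e$. When it rings and $s_e>0$:
   1. The contracts occupying the offered copies are dissolved. The released copies keep their aspirations.
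   2. Contract $e$ forms on the offered copies.
   3. Nonnegative shares $(\xi_g)_{g\in e}$ summing to one are drawn from a fixed law attached to $e$. The offered copy of $g$ raises its aspiration by $\xi_gs_e$.

Both steps preserve feasibility, and the absorbing states are exactly the copies-core solutions. The rule in which a random proposer takes the whole surplus is the case $\xi_g\in\{0,1\}$.

We scale time so that $c_g\in[\underline c,1]$ and $\lambda_e\in[\underline\lambda,1]$, with $\underline c,\underline\lambda>0$. The total clock rate is then at most $\Lambda=N+|E|$.

**Definition 6.** The dynamics are **balanced** if
$$\mathbb E\,\xi_g=\frac{c_g}{c(e)}\qquad\text{for all } e\in E \text{ and } g\in e.$$

**Assumption 1.** For every contract $e$, $\ \mathbb E\sum_{g\in e}\xi_g^2/c_g\le 2/c(e)$.

For contracts of at most two members, balance implies Assumption 1, because $\xi_g^2\le\xi_g$. For larger contracts it holds, for example, with the deterministic shares $\xi_g=c_g/c(e)$.

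## IV. BALANCED DYNAMICS ANALYSIS

Throughout this section, the dynamics are balanced and satisfy Assumption 1.

**Theorem 1.** *In an integral market with $\epsilon\le\underline\lambda/2$, from any feasible state and for every $T>0$,*
$$\frac1T\int_0^T\mathbb E\,\mathrm{err}(x(t))\,dt\ \le\ \frac{2N}{\underline c\,\epsilon T}+\frac{3N\epsilon}{\underline\lambda}+2\kappa N.$$

For the next result, let $B\equiv1$ and equip $\mathbb R^G$ with the inner product $\langle x,x'\rangle=\sum_g x_gx'_g/c_g$. The gradient of $Y$ is then $\mathbf c=(c_g)_{g\in G}$. The gradient flow of $Y$ on $P$ has a unique Lipschitz solution $y(\tau)\in P$ from each starting point in $P$ [17]. Along it, $Y$ is nonincreasing, and for almost every $\tau$,
$$\|\dot y\|\le\|\mathbf c\|\le\sqrt N,\qquad \langle\dot y,\,y-y'\rangle\le Y(y')-Y(y)\quad\forall y'\in P. \tag{3}$$
This flow is a tâtonnement. Where $y_g>0$, it reads $\dot y_g=c_g(\sum_{e\ni g}\chi_e-1)$, with $\chi_e\ge0$ supported on the contracts that break even. Thus each price moves in proportion to excess demand.

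**Theorem 2.** *Let $B\equiv1$ and $y(0)=a(0)\in P$, and put $\sigma=2\epsilon\sqrt{N/\underline c}\,/\underline\lambda$. Whether or not the core is empty, for every $\tau\ge0$,*
$$\mathbb E\,\|a(\tau/\epsilon)-y(\tau)\|^2\le4N\sigma^2+6N\sigma\tau.$$

**Theorem 3.** *Suppose the market has a $\gamma$-strict core, and*
$$0<\kappa\le\frac{\gamma}{2r},\qquad \epsilon\le\frac{\kappa\,\underline c\,\underline\lambda^2}{70\,\Lambda N^3}.$$
*From any feasible state, the dynamics reach a copies-core solution in expected time at most $1/(\underline c\,\epsilon^2)$.*

All three proofs rest on the following inequality.

### A. The drift inequality

For $y\in P$ and $\sigma\ge0$, define
$$\Phi_y=\sum_i\frac{(a_i-y_{g(i)}-\sigma c_{g(i)})^2}{c_{g(i)}},\qquad R_y=\sum_{i\text{ free}}(a_i-y_{g(i)}).$$
The occupied copies of each formed contract share exactly its weight, so
$$R_y=A-Y(y)+\sum_{e\in M}\big(y(e)-W(e)\big)\ \ge\ A-Y(y). \tag{4}$$

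**Proposition 2.** $\ \mathcal L\Phi_y\le-2\epsilon R_y-2\sigma\underline\lambda S+N(2\epsilon\sigma+\epsilon^2).$

*Proof.* Consider a meeting of $e$ with surplus $s>0$, and put $D_g=b_g-y_g-\sigma c_g$. Since $b(e)=W(e)-s$ and $y(e)\ge W(e)$, we have $D(e)\le-s-\sigma c(e)$. By balance and Assumption 1, the expected change of $\Phi_y$ is
$$\sum_{g\in e}\frac{2sD_g\,\mathbb E\xi_g+s^2\,\mathbb E\xi_g^2}{c_g}\ \le\ \frac{2sD(e)+2s^2}{c(e)}\ \le\ -2\sigma s.$$
Meetings therefore contribute at most $-2\sigma\underline\lambda S$.

Next consider a free copy $i$ of $g$. Its target $y_g+\sigma c_g$ is nonnegative, so $(a_i-\epsilon)^+$ is at least as close to the target as $a_i-\epsilon$. The rate $c_g$ cancels the weight $1/c_g$, and the copy contributes at most $-2\epsilon(a_i-y_g-\sigma c_g)+\epsilon^2$. Summing over the free copies completes the proof. ∎

For Theorems 1 and 3, we take $\sigma=2\epsilon/\underline\lambda\le1$ and set
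$$\rho=R_y+2S,\qquad \nu=5N\epsilon^2/\underline\lambda.$$
For $y\in P\cap[0,1]^G$, we then have
$$\mathcal L\Phi_y\le-2\epsilon\rho+\nu,\qquad 0\le\Phi_y\le4N/\underline c. \tag{5}$$

### B. Proof of Theorem 1

Let $y$ minimize $Y$ on $P$. Its entries are at most one, since the weights are. Integrating (5) gives
$$\frac1T\int_0^T\mathbb E\rho\,dt\le\frac{2N}{\underline c\,\epsilon T}+\frac{\nu}{2\epsilon}.$$
By integrality, (4), and Proposition 1, $\mathrm{err}(x)\le\rho+2\kappa N$. ∎

### C. Proof of Theorem 2

We apply Proposition 2 with the moving target $y=y(\epsilon t)$. Its motion adds the term
$$2\epsilon\langle\dot y,\,y-a\rangle+2\epsilon\sigma\langle\dot y,\mathbf c\rangle$$
to the drift. The second part is nonpositive, because $\langle\dot y,\mathbf c\rangle$ is the derivative of $Y$ along the flow.

Form $y'$ from $a$ by adding $s_e$ to one member of each contract $e$. Then $y'\in P$, $Y(y')=A+S$, and $\|y'-a\|\le S/\sqrt{\underline c}$. By (3) and (4),
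$$\langle\dot y,\,y-a\rangle\le A+S-Y(y)+S\sqrt{N/\underline c}\ \le\ R_y+2S\sqrt{N/\underline c}.$$
By the choice of $\sigma$, the terms in $R_y$ and $S$ cancel those of Proposition 2. The total drift is at most $N(2\epsilon\sigma+\epsilon^2)\le3N\epsilon\sigma$.

Initially $\Phi_y\le N\sigma^2$, so $\mathbb E\Phi_y\le N\sigma^2+3N\sigma\tau$ at time $\tau/\epsilon$. Finally, $\|a-y\|^2\le2\Phi_y+2N\sigma^2$. ∎

### D. Proof of Theorem 3

Take $(M^*,y)$ from Definition 2. An agent with $y_g>0$ lies in a contract of $M^*$, so $y\in[0,1]^G$ and (5) applies. Let $n_g=B(g)-\deg_{M^*}(g)$.

**Proposition 3.** *In every feasible state,*
$$\rho\ \ge\ \frac\gamma2|M\setminus M^*|+\sum_{e\in M^*\setminus M}|b(e)-W(e)|+\sum_gn_gb_g+\sum_{i\text{ free}}(a_i-b_{g(i)}),$$
*and every term on the right is nonnegative.*

*Proof.* Let $I$ be the set of copies that are free or occupied by a contract of $M\setminus M^*$. Then
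$$R_y=\sum_{e\in M\setminus M^*}\big(y(e)-W(e)\big)+\sum_{i\in I}(b_{g(i)}-y_{g(i)})+\sum_{i\in I}(a_i-b_{g(i)}).$$
The first sum is at least $\gamma|M\setminus M^*|$.

Agent $g$ has $\deg_{M^*\setminus M}(g)+n_g$ copies in $I$, and $n_gy_g=0$. The second sum therefore equals
$$\sum_{e\in M^*\setminus M}\big(b(e)-W(e)\big)+\sum_gn_gb_g.$$

In the third sum, the occupied copies contribute at least $-r\kappa|M\setminus M^*|\ge-\frac\gamma2|M\setminus M^*|$, by (1). It remains to add $2S$ and use $b(e)-W(e)+2s_e=|b(e)-W(e)|$ for $e\notin M$. ∎

Put $\eta=\nu/\epsilon=5N\epsilon/\underline\lambda$, and note that $\eta<\kappa$. Let $\zeta$ be the first time at which the state is absorbing or has $\rho\ge\kappa$.

**Proposition 4.** *From a state with $\rho<\eta$, we have $\mathbb E\zeta\le t_0:=13N^2/(\underline c\,\underline\lambda)$.*

*Proof.* While $\rho<\kappa$, Proposition 3 shows that $M\subseteq M^*$ and that every agent with a free copy offers a free copy. All members of a contract in $M^*\setminus M$ then have free copies, so forming it dissolves nothing. Forming any other contract makes $\rho\ge\gamma/2\ge\kappa$. Hence no copy is released before $\zeta$.

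Let $b^0$ denote the initial offers. By Proposition 3, initially

- $a_i<b^0_{g(i)}+\eta$ for every free copy $i$,
- $b^0(e)<W(e)+\eta$ for every $e\in M^*\setminus M$, and
- $b^0_g<\eta$ whenever $n_g\ge1$.

We wait through three stages, unless $\zeta$ occurs first.

1. Wait until every copy's clock has rung $\lceil2\eta/\epsilon\rceil\le11N/\underline\lambda$ times. This takes expected time at most $11N^2/(\underline c\,\underline\lambda)$. From then on, every free copy of $g$ has aspiration at most $(b_g^0-\eta)^+$. Every $e\in M^*\setminus M$ then blocks, because $b(e)\le(b^0(e)-\eta)^+<W(e)$.
2. Wait until every contract of $M^*$ has met, which takes expected time at most $N/\underline\lambda$. Now $M=M^*$. The remaining free copies belong to agents with $n_g\ge1$, so their aspirations are zero.
3. If the state is not absorbing, some contract outside $M^*$ blocks. The next change of state forms such a contract, in expected time at most $1/\underline\lambda$.

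The three expectations sum to at most $t_0$. ∎

Let $\Gamma$ be the expected time spent in $\{\rho<\eta\}$ before $\zeta$. By the strong Markov property, $0\le\Gamma\le t_0$. Using (2), (5), and $\rho\ge0$, at every nonabsorbing state we get
$$\mathcal L(\Phi_y+2\nu\Gamma)\le\begin{cases}\nu-2\nu & \text{if }\rho<\eta,\\ \nu-2\epsilon\eta & \text{if }\eta\le\rho<\kappa,\\ \nu-2\epsilon\kappa+2\nu\Lambda t_0 & \text{if }\rho\ge\kappa.\end{cases}$$
The first two bounds equal $-\nu$. The third is at most $-\nu$, because
$$\nu(1+\Lambda t_0)\le\frac{70\,\epsilon^2\Lambda N^3}{\underline c\,\underline\lambda^2}\le\epsilon\kappa.$$
By Dynkin's formula, the expected absorption time is at most
$$\frac{4N}{\underline c\,\nu}+2t_0=\frac{4\underline\lambda}{5\underline c\,\epsilon^2}+\frac{26N^2}{\underline c\,\underline\lambda}\le\frac1{\underline c\,\epsilon^2},$$
where the last step uses $\epsilon\le\underline\lambda/(70N)$. ∎

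## V. UNBALANCED DYNAMICS ANALYSIS

**Definition 7.** A **two-sided rule** for assignment markets with sides $U,V$ consists of concession rates $c_U,c_V\in(0,1]$ and a law for the share $\xi\in[0,1]$ of the $U$ agent. With $\theta=\mathbb E\xi$, its **imbalance** is
$$\delta=\theta c_V-(1-\theta)c_U.$$

The rule is balanced exactly when $\delta=0$. Exchanging the sides changes the sign of $\delta$.

The **glove market** of size $k$ has $|U|=k+1$, $|V|=k$, and weight one on every pair. Its only core allocation pays $0$ to each $u\in U$ and $1$ to each $v\in V$. Removing one $U$ agent does not change the optimal value, so
$$x_u\le2\,\mathrm{err}(x)\qquad\text{for all }u\in U. \tag{6}$$

We allow state-dependent concession rates in the next theorem so that it also covers the algorithm of [5].

**Theorem 4.** *Fix a two-sided rule with $0<\theta<1$ and $\delta>0$, and constants $\mu>0$ and $c_0\in(0,c_U]$. In the glove market, let each pair meet at rate $\mu/k$. Let free $U$ agents concede at rates in $[c_0,c_U]$ and free $V$ agents at rates in $[c_V,1]$, possibly depending on the state.*

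*For every sufficiently large $k$, there are $\alpha,C>0$ such that the following hold for all $\epsilon,p\in(0,1]$, from any feasible state with all $a_u=p$ and all $a_v=1-p$.*

*(i) For $d\in(0,p]$, the probability that some $a_u$ falls to $p-d$ or below by time $T$ is at most $C(1+T)e^{-\alpha d/\epsilon}$.*

*(ii) For $t\ge C/\epsilon$,*
$$\mathbb E\max_{u,v}\max\{1-a_u(t),\,a_v(t)\}\le C\epsilon+C(1+t)e^{-\alpha p/\epsilon}.$$

Thus, for any fixed $p>0$ and small $\epsilon$, the side that receives nothing in the core comes to take almost the whole value of each match. It keeps doing so for exponential time.

The reason is as follows. If $h$ agents of $V$ are free, then $h+1$ agents of $U$ are free. Their concessions push the price in favor of $U$ at a rate proportional to
$$\theta c_Vh-(1-\theta)c_U(h+1)=\delta h-(1-\theta)c_U.$$
The last term reflects the true excess supply. In a large market, rematching keeps $h$ large, and the term $\delta h$ dominates. The proof makes this precise in three steps.

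*Setup.* Put $Q=1/\epsilon$, and define the **levels** $q_u=a_u/\epsilon$ and $q_v=(1-a_v)/\epsilon$, which lie in $[0,Q]$. Partners have equal levels. A pair blocks exactly when $q_u<q_v$, and a match moves both agents to level $(1-\xi)q_u+\xi q_v$. A concession moves a free $u$ down by one or a free $v$ up by one, truncated to $[0,Q]$.

Let $q_-$ be the lowest level and let $\ell=\max_vq_v$. All drift estimates below are for states with $q_-\ge1$. Fix
$$H=\lceil60/(\theta\delta c_0)\rceil.$$
We call a state

- **busy** if $h\ge H$,
- **remote** if $h<H$ and some free $u$ has $q_u>\ell+2\ln k$, and
- **close** otherwise.

We will choose $k$ large and then a parameter $\beta\in(0,1)$ small. Constants in $O_k(\cdot)$ may depend on $k$ and the fixed parameters, but not on $\beta$, $\epsilon$, or the state.

### A. Three drift estimates

For a convex function $\varphi$, consider
$$(1-\theta)\sum_u\varphi(q_u)+\theta\sum_v\varphi(q_v).$$
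A match changes this sum by $\varphi((1-\xi)q_u+\xi q_v)-(1-\theta)\varphi(q_u)-\theta\varphi(q_v)$, whose expectation is nonpositive by convexity. This is the analogue of the conserved quantity in a voter model. For upper bounds on the drift, we therefore need only count concessions.

Let $\Psi$ be this sum for $\varphi(q)=e^{-\beta q}$, and let $\Omega$ be the sum for $\varphi(q)=e^q$. Also put
$$Z=\sum_{u,v}(q_v-q_u)^+,\qquad z=\min\{1,\beta Z\}.$$

**Proposition 5.** *For large $k$,*
$$\frac{\mathcal L\Psi}{\Psi}\le\beta\Big(\frac1{\theta k}-\frac{\delta h}{3k}+\frac{(k+1)z}{1-\theta}\Big)+O_k\big(\beta^2+\beta e^{-\beta(Q-q_-)}\big), \tag{7}$$
$$\frac{\mathcal L\Omega}{\Omega}\le2\ \text{ in all states},\qquad \frac{\mathcal L\Omega}{\Omega}\le-\frac{c_0}2\ \text{ in remote states}, \tag{8}$$
$$\frac{\mathcal L(1+\beta Z)}{1+\beta Z}\le-\frac{\mu z}{2k}+O_k(\beta). \tag{9}$$

*Proof.* For (7), write $f_g=e^{-\beta q_g}$ and
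$$J=(1-\theta)c_U\sum_{u\text{ free}}f_u-\theta c_V\sum_{v\text{ free}}f_v.$$
Expanding $e^{\pm\beta}$ bounds $\mathcal L\Psi/\Psi$ by $\beta J/\Psi$ plus the error term in (7). The exponential part of that term accounts for free $V$ agents above level $Q-1$, using $\Psi\ge\min\{\theta,1-\theta\}e^{-\beta q_-}$.

Let $\bar f=\max_uf_u$. Every $v$ has $q_v\le\min_uq_u+Z$, so $f_v\ge(1-z)\bar f$. Put
$$\Sigma=\sum_{v\text{ free}}\max\{f_v,\bar f\}\ \ge\ h\bar f.$$
The sum of $f_u$ over free $u$ is at most $\bar f+\Sigma$. The sum of $f_v$ over free $v$ is at least $\Sigma-kz\bar f$. Hence
$$J\le\bar f-\delta\Sigma+kz\bar f=(1-z)\bar f-\delta\Sigma+(k+1)z\bar f.$$
For the two positive terms, we use $\Psi\ge\theta k(1-z)\bar f$ and $\Psi\ge(1-\theta)\bar f$. For the negative term, matched $V$ agents have $f_v\le\bar f$, so $\Psi\le(k+1)\bar f+\Sigma$. This gives $\Sigma/\Psi\ge h/(k+1+h)\ge h/(3k)$ and proves (7).

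For (8), a concession multiplies one term of $\Omega$ by less than $3$, and each agent concedes at rate at most one. This gives the first bound. In a remote state, the free $U$ agents contribute an amount $\Omega_0\ge(1-\theta)k^2e^\ell$ to $\Omega$, while all other agents contribute at most $ke^\ell$. Thus, for large $k$,
$$\mathcal L\Omega\le-c_0(1-e^{-1})\Omega_0+2ke^\ell\le-c_0\Omega/2.$$

For (9), a match removes its own term from $Z$ and increases no other term. A concession increases $Z$ by at most $k+1$. Therefore $\mathcal LZ\le-\mu Z/k+(k+1)(2k+1)$. Finally, $\beta Z/(1+\beta Z)\ge z/2$. ∎

### B. The number of free agents grows

In this section, let $\Gamma$ be the expected time spent in close states before the state becomes busy or has $q_-<1$.

**Proposition 6.** *For large $k$, we have $\Gamma\le C_0\ln k$, where $C_0$ is independent of $k$ and $\epsilon$. Moreover, $\mathcal L\Gamma=-1$ in close states, $\mathcal L\Gamma=0$ in remote states, and $\mathcal L\Gamma\le1$ in busy states.*

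*Proof.* A match raises $h$ by one if both agents were matched, preserves $h$ if exactly one was free, and lowers $h$ by one if both were free. Suppose $h<H$, and let $m=k-h$ be the number of matched pairs. For large $k$, we have $m-1\ge(k+1)/2$ and $m\ge H^2$. Concessions do not move matched agents, so one of the following two cases persists until the next match.

1. *The matched pairs occupy at least two levels.* Any two matched pairs at different levels yield a blocking pair of matched agents, so there are at least $m-1$ such blocking pairs. At most $2H(k+1)$ pairs involve a free agent. The next match therefore raises $h$ with probability at least $1/(5H)$.

2. *The matched pairs share one level.* If any pair blocks, then some free $u$ lies below that level or some free $v$ lies above it. That agent blocks with $m$ matched agents, whereas at most $H^2$ pairs consist of two free agents. With probability at least $1/2$, the next match joins a free agent to a matched one. It then leads to case 1 unless the free agent takes the whole surplus. The probability that it does not take the whole surplus is at least $\min\{\theta,1-\theta\}$.

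Put $\pi_0=\min\{\theta,1-\theta\}/(10H)$. With probability at least $\pi_0$, within two matches either $h$ rises without first falling or the process stops. With probability at least $\pi_0^H$, the process thus stops within $2H$ matches. The expected number of matches before stopping is at most $2H\pi_0^{-H}$.

It remains to bound the wait for the next match from a close state. If some pair blocks, the two cases show that at least $m-1$ pairs block. They continue to block until a match occurs, so the expected wait is at most $2/\mu$.

If no pair blocks, all matched pairs are at level $\ell$. A given free $u$ then blocks after at most $2\ln k+1$ concessions, unless the process has stopped. In either situation, the expected wait is at most $(2\ln k+1)/c_0+2/\mu$. Applying the strong Markov property at the first close state between consecutive matches gives $\Gamma\le C_0\ln k$.

The two identities follow from (2). In a busy state, $\Gamma$ can increase only if $h=H$ and two free agents match. Hence
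$$\mathcal L\Gamma\le\frac{\mu H(H+1)}k\,C_0\ln k\le1$$
for large $k$. ∎

### C. Proof of Theorem 4

Fix $k>8/(\theta c_0)$ large enough for Propositions 5 and 6. Set
$$w=\frac\beta{\theta k},\qquad \pi_1=\frac{2w}{c_0},\qquad \pi_2=\frac{\beta k(k+1)}{\mu(1-\theta)},\qquad \pi_3=w+\frac{4w}{c_0},$$
and define
$$F=\Psi^{1/2}\;\Omega^{\pi_1}\,(1+\beta Z)^{\pi_2}\,\big(e^{4\pi_3\Gamma}\big)^{1/4}.$$
For small $\beta$, the four exponents sum to at most one. For positive functions $F_j$ and such exponents $\omega_j$, the weighted arithmetic–geometric mean inequality, applied to each jump, gives
$$\frac{\mathcal L\prod_jF_j^{\omega_j}}{\prod_jF_j^{\omega_j}}\le\sum_j\omega_j\frac{\mathcal LF_j}{F_j}.$$
Since $\Gamma$ is bounded, the last factor of $F$ contributes $\pi_3\mathcal L\Gamma+O_k(\beta^2)$. The choice of $\pi_2$ cancels the terms in $z$ from (7) and (9). Apart from the error terms, what remains is at most
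$$\begin{aligned}
\text{remote:}&\quad \tfrac w2-w=-\tfrac w2,\\
\text{close:}&\quad \tfrac w2+\tfrac{4w}{c_0}-\pi_3=-\tfrac w2,\\
\text{busy:}&\quad \tfrac w2-\tfrac{w\theta\delta H}6+\tfrac{4w}{c_0}+\pi_3\le-\tfrac w2.
\end{aligned}$$
Consequently,
$$\frac{\mathcal LF}F\le-\frac w2+O_k\big(\beta^2+\beta e^{-\beta(Q-q_-)}\big).$$
Fix $\beta$ small and then $L$ large, both independently of $\epsilon$, so that $\mathcal LF\le-wF/4$ whenever $q_-\le Q-L$. Put $\alpha=\beta/2-\pi_1>0$. Below, $C$ denotes constants independent of $\epsilon$, $p$, $d$, and time.

If $q_->Q-L$, all levels are within $L$ of $Q$. Then $Z\le k(k+1)L$, $F\le Ce^{-\alpha Q}$, and $\mathcal LF\le CF$. Thus, whenever $q_-\ge1$,
$$\mathcal LF\le-\frac w4F+Ce^{-\alpha Q}. \tag{10}$$
Directly from the definition of $F$,
$$F\ge C^{-1}e^{-\alpha q_-}\ \text{ in every state},\qquad F\le Ce^{-\alpha pQ}\ \text{ initially}. \tag{11}$$

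Let $\zeta_d$ be the first time that $q_-\le(p-d)Q+1$. Inequality (10) holds before $\zeta_d$. By Dynkin's formula and (11),
$$\Pr(\zeta_d\le T)\le Ce^{\alpha(p-d)Q}\big(e^{-\alpha pQ}+Te^{-\alpha Q}\big)\le C(1+T)e^{-\alpha dQ}.$$
This proves (i).

For (ii), Dynkin's formula applied to $e^{wt/4}F$, stopped at $\zeta_p$, gives
$$\mathbb E[F(t);\,t<\zeta_p]\le Ce^{-wt/4}+Ce^{-\alpha Q}.$$
For $t\ge4\alpha Q/w$, this and (11) yield $\mathbb E[e^{\alpha(Q-q_-(t))};\,t<\zeta_p]\le C$. The maximum in (ii) equals $\epsilon(Q-q_-(t))$, so the event $\{t<\zeta_p\}$ contributes at most $C\epsilon$ to its expectation. The maximum is at most one, so the complementary event contributes at most $\Pr(\zeta_p\le t)$. ∎

### D. The characterization

**Theorem 5.** *For a two-sided rule, the following are equivalent.*

*(a) The rule is balanced.*

*(b) For every assignment market, all positive meeting rates, and every feasible initial state, the expected core error averaged over $[0,\epsilon^{-2}]$ is $O(\epsilon)$ as $\epsilon\to0$.*

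*(c) For every such market, rates, and initial state, there is a horizon $T(\epsilon)\le e^{o(1/\epsilon)}$ over which the averaged expected core error tends to zero.*

*Proof.* Theorem 1 with $\kappa=0$ shows that (a) implies (b), and (b) implies (c).

Suppose (a) fails. We may assume $\delta>0$, so $\theta>0$. Consider a glove market started at $p=1$. If $\theta<1$, Theorem 4(i) with $d=1/2$ and (6) show that, with probability tending to one, the error exceeds $1/4$ throughout $[0,T(\epsilon)]$.

If $\theta=1$, all $V$ aspirations stay at zero. Then $1-\mathrm{err}(x)\le x_u\le2\,\mathrm{err}(x)$, so the error is always at least $1/3$. In both cases (c) fails. ∎

*Remark.* A strict core does not remove the need for balance once larger contracts are allowed. Add to the glove market of Theorem 4 one contract containing all agents, with weight $k+\frac12$. The prices $y_u=1/(4k+2)$ and $y_v=1+1/(4k+2)$ show that the core is strict. The new contract cannot block while all $a_u\ge1-1/(2k+2)$. Starting from $p=1$, Theorem 4(i) therefore gives expected absorption time $e^{\Omega(1/\epsilon)}$. Dividing all weights, aspirations, and $\epsilon$ by $k+1$ restores our normalization.

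## VI. ILLUSTRATION

We apply both parts of the analysis to the bipartite $B$-matching setting of [5], in which robots $U$ are assigned to tasks $V$.

### A. The $B$-Matching Proposals algorithm

With unit capacities, each iteration of the algorithm in [5] selects a uniformly random node, which proposes to a uniformly random node on the other side. If there is a surplus, the pair matches and the proposer takes all of it. Otherwise, a free proposer with positive aspiration lowers it by $\epsilon$. The step $\epsilon$ must divide all weights.

**Corollary 1.** *There are a fixed complete bipartite graph with $B\equiv1$ and a constant $\alpha'>0$ with the following property. For every large integer $n$, there are weights in $\{0,1/n,1\}$ and initial aspirations for which the $B$-Matching Proposals algorithm needs at least $e^{\alpha'n}$ expected iterations to reach a copies-core solution, for every admissible $\epsilon$.*

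*Proof.* Pad the glove market to $|U|=8k$ and $|V|=2k$. Give all new edges weight zero, except for one edge between two padding nodes, which has weight $1/n$. This forces $\epsilon\le1/n$. Start from the empty matching, with aspiration one for the original $U$ nodes and zero for all others.

Activate each node at Poisson rate one, which does not change the law of the sequence of iterations. Proposals between original and padding nodes always fail. In an original pair, $u$ proposes at rate $1/(2k)$ and $v$ at rate $1/(8k)$, so $\mu=5/8$ and $\theta=4/5$.

A free original $U$ node fails at a rate in $[1/2,1]$, and a free original $V$ node at a rate in $[3/4,1]$. Theorem 4 applies with $c_0=1/2$, $c_U=1$, $c_V=3/4$, and $\delta=2/5$.

Some original $U$ node is always free, so absorption requires an original $a_u$ to reach zero. Theorem 4(i) with $d=p=1$ shows that this takes expected time $e^{\Omega(1/\epsilon)}$. The expected number of iterations is $10k$ times the expected time. ∎

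### B. A balanced algorithm

Add accounts as in Section II, and set all concession and meeting rates to one. In discrete time, each iteration selects one of the $N$ copies or $|E|$ edges uniformly at random.

- A selected free copy concedes.
- On a selected blocking edge, a fair coin picks the proposer. If the edge has no account, the proposer takes the whole surplus. Otherwise the proposer takes two thirds and the account takes one third.

These dynamics are balanced. Assumption 1 holds on edges with accounts because $\frac49+\frac19\le\frac23$.

**Corollary 2.** *Let the weights of a bipartite $B$-matching problem be independent, with densities on $(0,1]$ bounded by $\phi$. For $p\in(0,1)$, put*
$$\gamma=\frac p{2\phi|E|^2},\qquad \kappa=\frac\gamma6,\qquad \epsilon=\frac\kappa{70\Lambda N^3}.$$
*With probability at least $1-p$ over the weights, the balanced algorithm reaches a copies-core solution from every feasible state in at most $\Lambda/\epsilon^2$ expected iterations. This bound is polynomial in $N$, $|E|$, $\phi$, and $1/p$.*

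*Proof.* We use the isolation argument of [18]. Fix all weights except $W(e)$. The best $B$-matching containing $e$ and the best one avoiding $e$ differ in weight by $W(e)$ minus a constant. The absolute difference is below $\gamma|E|$ with probability at most $2\phi\gamma|E|$. By a union bound, with probability at least $1-p$, the optimal $M^*$ exceeds every other $B$-matching by at least $\gamma|E|$.

In that event, $M^*$ remains optimal after all weights outside $M^*$ are raised by $\gamma$. By integrality and complementary slackness, an optimal dual solution for the raised weights satisfies Definition 2 for the original weights. Theorem 3 applies with $r\le3$ and $\underline c=\underline\lambda=1$, and iterations occur at rate $\Lambda$. ∎

## VII. CONCLUSION

For two-sided aspiration rules, approaching the core in subexponential time as $\epsilon\to0$ is equivalent to one equation between concession rates and expected surplus shares. When it holds, random meetings carry out a tâtonnement, and strict cores are reached exactly in polynomial time. When it fails, there is a fixed market in which the dynamics stay far from the core for exponential time.

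Our exponents are not optimized, and the bounds are polynomial in $1/\gamma$ rather than in $\log(1/\gamma)$. We leave open whether every unbalanced rule is also slow on some *bipartite* market with a strict core, and whether the accounts can be removed from the many-to-many dynamics.
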